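# Interpolation and SVMs with Structured Features: A Direct Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-margin support vector machine (SVM) and the minimum-norm interpolant of the labels solve different optimization problems, yet in overparameterized models they can be the same function. Kaushik, McRae, Davenport and Muthukumar proved this for kernels whose leading eigenfunctions form a bounded orthonormal system. Their proof analyzes $n$ leave-one-out interpolants with operator perturbation bounds from the theory of harmless interpolation. In this paper, we give a short proof of the same theorem, with the same hypotheses and probability, that needs neither ingredient. Two one-line matrix identities and the scalar inequalities of Hoeffding and Bernstein show that each rescaled dual coefficient of the interpolant is close to a residual of population ridge regression. That residual has the sign of the label, which gives the equivalence. The same identities also yield the companion theorem for independent sub-Gaussian features.

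## 1 Introduction

When a model has far more parameters than training examples, different loss functions can lead to the same predictor. An exact instance of this is *support vector proliferation* (SVP), in which every margin constraint of the hard-margin SVM is active. The SVM then equals the minimum-norm interpolant (MNI) of the labels [MNS+21, HMX21]. Since the MNI has a closed form, SVP gives access to the SVM in regimes where classical generalization bounds are uninformative.

The first results on SVP concerned Gaussian, independent sub-Gaussian or Haar designs. Kaushik, McRae, Davenport and Muthukumar [KMDM23] extended them to kernels with strongly dependent features, such as Fourier features. They start from a characterization of SVP by leave-one-out predictions. They then follow each leave-one-out interpolant through both the leading and the residual eigenspace of the kernel. We show that it is easier to compute the dual coefficients on the full sample.

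### 1.1 Contributions

**A direct proof for bounded features.** We prove Theorem 1 of [KMDM23] at full strength in Sections 4.1–4.4. The only outside results used are Hoeffding's and Bernstein's inequalities. Two observations shorten the argument.

First, the residual part of the kernel affects the dual vector $K^{-1}y$ through a single factor that is close to the identity. Once this factor is removed, one $p\times p$ matrix describes both the signal and the noise. Second, independence of the sample points is needed in only one scalar sum, to which the point being examined contributes one bounded term. There is therefore no reason to refit without that point.

As a result, the proof dispenses with the following parts of the original argument:

- the leave-one-out characterization of SVP [HMX21, Lemma 1] and the $n$ refitted interpolants;
- the random bias operator, which couples the residual Gram matrix to the sample covariance, and its series approximation [MKDM22, Lemma 7];
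- the separate comparison of inverse Gram matrices used for the noise [MKDM22, Lemma 8];
- the bookkeeping of operators and adjoints across the RKHS, $L_2$ and $L_\infty$ norms.

The proof also gives an entrywise approximation of the SVM dual solution.

**Independent sub-Gaussian features.** In Section 4.5 we deduce Theorem 2 of [KMDM23] from the same identities. That argument keeps a leave-one-out step for the noiseless part of the labels. It plays no role in the proof of the main theorem.

### 1.2 Related Work

**Support vector proliferation.** The closest work is [KMDM23], whose proof is the only one of these theorems that we know. The setting and the sufficient conditions below are theirs, and our comparisons refer to the arXiv version. We also keep their three-way grouping of the error and their two probabilistic steps. These are a sub-Gaussian bound for the label noise and Bernstein's inequality for the linear term of a second-order expansion.

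The sign criterion for SVP appears in [MNS+21] and [HMX21]. It was verified directly in [MNS+21] when the whole Gram matrix is near a multiple of the identity, and in [WT20, CGB21] for mixture models. Converse results are given in [HMX21, ASH21].

**Analysis of interpolating estimators.** The view of the residual Gram matrix as a ridge penalty comes from work on benign overfitting [BLLT20, TB23, MKDM22]. The matrix $S$ below and the choice of the harmonic mean are from [MKDM22]. The informal proof sketch in that paper replaces the residual Gram matrix and the sample covariance by multiples of the identity. Our Lemma 1 records the exact effect of those two replacements, using the standard resolvent and push-through identities. Related expansions around the population covariance are used in random-design regression [HKZ14, BCCK15].

## 2 Background and setup

We use the setting of [KMDM23], written in coordinates.

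### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $e_i$ is the $i$th standard basis vector. For a function on a probability space $(X,\mu)$, we write $\|f\|_{L_2}$ for the $L_2(\mu)$ norm and $\|f\|_\infty$ for the essential supremum of $|f|$. Null events are ignored.

The relation $\lesssim$ hides a factor that depends only on the fixed constants of Section 3.1, namely $\kappa$ and either $C$ or the sub-Gaussian norm. The condition $\varepsilon\ll1$ means that $\varepsilon$ is below a sufficiently small positive threshold with the same dependence.

### 2.2 Reproducing kernel Hilbert spaces

Let $\mathcal H$ be a real reproducing kernel Hilbert space (RKHS) on $(X,\mu)$. Its kernel has the Mercer expansion
$$
k(x,x')=\sum_{\ell\ge1}\lambda_\ell v_\ell(x)v_\ell(x'),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,
$$
where the $v_\ell$ are orthonormal in $L_2(\mu)$. Fix $p\geq 1$ and set
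$$
G=\operatorname{span}(v_1,\dots,v_p),\qquad \phi(x)=(v_1(x),\dots,v_p(x))^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p).
$$
Orthonormality says that $\mathbb E\,\phi(x)\phi(x)^\top=I$.

### 2.3 Classification setting

The pairs $(x_i,y_i)$, $1\le i\le n$, are i.i.d. with $x_i\sim\mu$ and $y_i\in\{-1,1\}$. The regression function $\eta^*(x)=\mathbb E[y\mid x]$ lies in $G$, so $\eta^*(x)=\phi(x)^\top\theta$ for some $\theta\in\mathbb R^p$. The label noise is $\xi_i=y_i-\eta^*(x_i)$.

Write $\phi_i=\phi(x_i)$, and let $\Phi$ be the $n\times p$ matrix with rows $\phi_i^\top$. The labels and the Gram matrix $K=[k(x_i,x_j)]$ are then
$$
y=\Phi\theta+\xi,\qquad K=\Phi\Lambda\Phi^\top+R,\qquad R_{ij}=\sum_{\ell>p}\lambda_\ell v_\ell(x_i)v_\ell(x_j).
$$

### 2.4 Ridgeless kernel regression and kernel SVM

The two procedures are
$$
\text{MNI:}\quad \min_{\eta\in\mathcal H}\|\eta\|_{\mathcal H}\quad\text{subject to } \eta(x_i)=y_i\text{ for all }i,
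$$
$$
\text{SVM:}\quad \min_{\eta\in\mathcal H}\|\eta\|_{\mathcal H}\quad\text{subject to } y_i\eta(x_i)\ge1\text{ for all }i.
$$
When $K$ is invertible, we call $z=K^{-1}y$ the dual vector.

## 3 Main results

We first give the hypotheses, then the main theorem and its sub-Gaussian counterpart.

### 3.1 Feature model and sampling conditions

The features satisfy one of two conditions.

1. **Bounded orthonormal system on $G$ (BOS).** For a constant $C\ge1$, $\|\phi(x)\|^2\le Cp$ almost surely.
2. **Independent sub-Gaussian (SG).** The variables $v_\ell(x)$, $\ell\ge1$, are independent and centered, and their sub-Gaussian norms are bounded by a constant.

Given numbers $0<\alpha_L\le\alpha_U$, define
$$
\rho=\frac{\alpha_U-\alpha_L}{\alpha_U+\alpha_L},\qquad 
\bar\alpha=\frac{2\alpha_L\alpha_U}{\alpha_L+\alpha_U},\qquad 
S=n\Lambda(\bar\alpha I+n\Lambda)^{-1},
$$
$$
\bar\eta(x)=\phi(x)^\top S\theta,\qquad b=\|\eta^*-\bar\eta\|_\infty,\qquad E_i=\frac1n\sum_{j\ne i}\phi_j\phi_j^\top-I .
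$$
The function $\bar\eta$ is the population ridge regression solution with penalty $\bar\alpha/n$.

**Assumption 1.** There are numbers $0<\alpha_L\le\alpha_U$, $c\le\frac12$ and $\delta\in(0,\frac12)$, and a constant $\kappa$, such that conditions 1 and 2 hold together with probability at least $1-\delta$, and condition 3 holds.

1. $\alpha_LI\preceq R\preceq\alpha_UI$.
2. $\rho+2\|E_i\|\le c$ for every $i$.
3. $b\le\kappa\,(1-\|\bar\eta\|_\infty)$.

This is Assumption 1 of [KMDM23]. Their operators $\mathcal{RR}^*$, $\mathcal C_{\setminus i}^*\mathcal C_{\setminus i}$, $\overline{\mathcal S}$ and $\overline{\mathcal B}$ have matrices $R$, $n(I+E_i)$, $S$ and $I-S$. Their requirement $\alpha_L\asymp\alpha_U$ follows from $\rho\le\frac12$.

### 3.2 General conditions for SVM equivalence

**Theorem 1** (SVP for bounded orthonormal systems; [KMDM23, Theorem 1]). *Suppose that the features are BOS, that Assumption 1 holds, and that*
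$$
\varepsilon:=\frac1b\sqrt{\frac{p\log n}{n}}+\rho\left(\frac{\sqrt{\log n}}{b}+\sqrt n\right)+c^2\sqrt p\ \ll\ 1 .
$$
*Then the MNI and SVM solutions are equal with probability at least $1-\delta-2/n$.*

We prove the more precise statement that, with this probability,
$$
\max_i\big|\bar\alpha z_i-\big(y_i-\bar\eta(x_i)\big)\big|\lesssim b\,\varepsilon . \tag{1}
$$

### 3.3 The independent, sub-Gaussian case

**Theorem 2** (SVP for sub-Gaussian features; [KMDM23, Theorem 2]). *Suppose that the features are SG, that Assumption 1 holds, and that*
$$
\varepsilon:=\frac1b\sqrt{\frac{p\log n}{n}}+\rho\,\frac{\sqrt{\log n}}{b}+\sqrt{\frac{\lambda_{p+1}n\log n}{\alpha_L}}+c\sqrt{\log n}\ \ll\ 1 .
$$
*Then the MNI and SVM solutions are equal with probability at least $1-\delta-ne^{-p}-2/n$.*

Here too we prove (1), with this value of $\varepsilon$. The original statement has $3/n$ in place of $2/n$.

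## 4 Proofs of main theorems

We reduce both theorems to (1) and write the error in (1) as a sum of three explicit terms. Sections 4.2–4.4 bound these terms for BOS features, and Section 4.5 treats SG features. The textbook tail bounds are stated in Appendix A.

### 4.1 Overview of analysis

**Proposition 1** (Sign criterion; [MNS+21, HMX21]). *If $K$ is invertible and $y_iz_i\ge0$ for all $i$, then the MNI and SVM solutions are equal.*

*Proof.* The function $\hat\eta=\sum_iz_ik(\cdot,x_i)$ interpolates the labels. Any $\eta$ that is feasible for the SVM satisfies
$$
\langle\eta-\hat\eta,\hat\eta\rangle_{\mathcal H}=\sum_iy_iz_i\big(y_i\eta(x_i)-1\big)\ge0,
$$
so $\|\eta\|_{\mathcal H}^2\ge\|\hat\eta\|_{\mathcal H}^2+\|\eta-\hat\eta\|_{\mathcal H}^2$. Every interpolant is feasible for the SVM, so $\hat\eta$ is the unique solution of both problems. ∎

By condition 3,
$$
y_i\big(y_i-\bar\eta(x_i)\big)\ge1-\|\bar\eta\|_\infty\ge b/\kappa .
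$$
Hence (1) and $\varepsilon\ll1$ imply $y_iz_i>0$ for all $i$. It remains to prove (1).

Dividing $k$, $\alpha_L$ and $\alpha_U$ by $\bar\alpha$ leaves the hypotheses and the vector $\bar\alpha z$ unchanged, so **we take $\bar\alpha=1$**. The theorems are vacuous for $n\le2$. For $n\geq 3$, the bounds $b\le\kappa$ and $\varepsilon\ll1$ force $p\log n\le n/6$, and in particular $n\ge6$.

Let $\Omega$ be the event that conditions 1 and 2 hold. It depends only on $x_1,\dots,x_n$. Put $E=\frac1n\Phi^\top\Phi-I$. Since $\sum_iE_i=(n-1)E-I$, on $\Omega$ we have
$$
\|E\|\le\frac{nc/2+1}{n-1}\le\min\Big\{\frac12,\ c+\frac2n\Big\}. \tag{2}
$$
The following deterministic lemma therefore applies on $\Omega$.

**Lemma 1** (Two identities). *Suppose that condition 1 holds, $\rho\le\frac12$ and $\|E\|\le\frac12$. Set*
$$
K_0=I+\Phi\Lambda\Phi^\top,\qquad \Delta=K^{-1}(R-I),\qquad M=(I+SE)^{-1}.
$$
*Then $\|\Delta\|\le3\rho$, $\|M\|\le2$, $\|\Phi\|\le\sqrt{2n}$, and*
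$$
K^{-1}=(I-\Delta)K_0^{-1},\qquad K_0^{-1}\Phi=\Phi M(I-S). \tag{3}
$$

*Proof.* As $\bar\alpha=1$, we have $\alpha_L=1/(1+\rho)$ and $\alpha_U=1/(1-\rho)$. Thus $\|R-I\|\le2\rho$, and $K\succeq R$ gives $\|K^{-1}\|\le\frac32$. This bounds $\Delta$. The bounds on $M$ and $\Phi$ follow from $\|S\|\le1$ and $\|E\|\le\frac12$.

The first identity follows from $K_0=K-(R-I)=K(I-\Delta)$. The second follows from
$$
K_0\Phi=\Phi(I+n\Lambda+n\Lambda E)=\Phi(I+n\Lambda)(I+SE)
$$
and $(I+n\Lambda)^{-1}=I-S$. ∎

Let $w=(I-S)\theta$ be the coefficient vector of $\eta^*-\bar\eta$. Then
$$
|\phi(x)^\top w|\le b,\qquad \|w\|=\|\eta^*-\bar\eta\|_{L_2}\le b,\qquad y_i-\bar\eta(x_i)=\xi_i+\phi_i^\top w .
$$
Put $H=I-K^{-1}$. By (3), $z=K^{-1}\xi+K^{-1}\Phi\theta=\xi-H\xi+(I-\Delta)\Phi Mw$. Therefore
$$
z_i-\big(y_i-\bar\eta(x_i)\big)=-(H\xi)_i-(\Delta\Phi Mw)_i+\phi_i^\top(M-I)w . \tag{4}
$$
We fix $i$ and bound the three terms in order.

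### 4.2 Noise error

We have $I-K_0^{-1}=K_0^{-1}\Phi\Lambda\Phi^\top$ and $(I-S)\Lambda=S/n$, so (3) gives
$$
H=\tfrac1n\Phi MS\Phi^\top+\Delta K_0^{-1}.
$$
Since $K_0\succeq I$, on $\Omega$ the $i$th row of $H$ satisfies
$$
\|e_i^\top H\|\le\tfrac1n\|\phi_i\|\,\|M\|\,\|\Phi\|+\|\Delta\|\lesssim\sqrt{p/n}+\rho . \tag{5}
$$
Given $x_1,\dots,x_n$, this row is fixed. The $\xi_j$ are then independent and centered, and each lies in an interval of length 2. By Hoeffding's inequality,
$$
|(H\xi)_i|\lesssim\sqrt{\frac{p\log n}{n}}+\rho\sqrt{\log n} \tag{6}
$$
holds on $\Omega$ outside an event of probability at most $n^{-2}$.

### 4.3 Bias error due to $G^\perp$

On $\Omega$, the norm bounds in Lemma 1 give
$$
|(\Delta\Phi Mw)_i|\le\|\Delta\|\,\|\Phi\|\,\|M\|\,\|w\|\lesssim b\rho\sqrt n . \tag{7}
$$

### 4.4 Bias error in $G$

Substituting $M=I-SEM$ into itself gives $M-I=-SE+(SE)^2M$. On $\Omega$, the quadratic term is bounded using (2):
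$$
|\phi_i^\top(SE)^2Mw|\le2b\sqrt{Cp}\,\|E\|^2\lesssim b\sqrt p\,(c^2+n^{-2}). \tag{8}
$$

For the linear term, we condition on $x_i$ only, and not on $\Omega$. Write
$$
\phi_i^\top SEw=\frac1n\sum_{j=1}^n(Z_j-m),\qquad Z_j=(\phi_i^\top S\phi_j)(\phi_j^\top w),\qquad m=\phi_i^\top Sw .
$$
Every summand, including the one with $j=i$, satisfies $|Z_j-m|\le2Cpb$. The $Z_j$ with $j\ne i$ are independent, with mean $m$ and second moment at most $b^2\|S\phi_i\|^2\le Cpb^2$. We apply Bernstein's inequality to these $n-1$ terms and add the remaining one. With probability at least $1-n^{-2}$,
$$
|\phi_i^\top SEw|\lesssim b\sqrt{\frac{p\log n}{n}}+b\,\frac{p\log n}{n}\lesssim b\sqrt{\frac{p\log n}{n}} . \tag{9}
$$

By a union bound, $\Omega$ and the estimates (6)–(9) hold for all $i$ with probability at least $1-\delta-2/n$. Since $b\le\kappa$, inserting them in (4) gives
$$
\max_i\big|z_i-\big(y_i-\bar\eta(x_i)\big)\big|\lesssim\sqrt{\frac{p\log n}{n}}+\rho\sqrt{\log n}+b\rho\sqrt n+bc^2\sqrt p=b\,\varepsilon .
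$$
This is (1), and Theorem 1 is proved. ∎

### 4.5 Proof for sub-Gaussian features

With probability at least $1-ne^{-p}$, we have $\|\phi_i\|^2\lesssim p$ for all $i$ (Appendix A). Add this requirement to $\Omega$. Then (5) and (6) hold as before. The last two terms of (4) sum to $(K^{-1}\Phi\theta)_i-\phi_i^\top w$. As in [KMDM23], we bound the noiseless contribution through the $L_2$ error of a leave-one-out fit.

Fix $i$, and let primes denote matrices formed without sample $i$. Let $\Omega_i\supseteq\Omega$ be the event that $R'$ satisfies condition 1 and $E_i$ satisfies condition 2. The proof of Lemma 1 does not use the number of rows of $\Phi$. The lemma therefore applies on $\Omega_i$ to the primed matrices, with the same $S$ and with $E_i$ in place of $E$. Set
$$
a=K'^{-1}\Phi'\theta=(I-\Delta')\Phi'M'w .
$$
The matrices $\Delta'$, $R'-I$ and $M'-I=-SE_iM'$ all have norm $\lesssim c$. Hence
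$$
\|a\|\lesssim b\sqrt n,\qquad \|R'a-\Phi'w\|\lesssim cb\sqrt n .
$$

Let $g=\sum_{j\ne i}a_jk(\cdot,x_j)$, and expand $g-\bar\eta=\sum_\ell d_\ell v_\ell$. The first $p$ coefficients form the vector $d_G=\Lambda\Phi'^\top a-S\theta$, which satisfies
$$
\Phi'd_G=(K'-R')a-\Phi'S\theta=\Phi'w-R'a .
$$
Since $\Phi'^\top\Phi'\succeq\frac n2I$, it follows that $\|d_G\|\lesssim cb$. The other coefficients satisfy
$$
\sum_{\ell>p}d_\ell^2=\sum_{\ell>p}\lambda_\ell^2\Big(\sum_{j\ne i}a_jv_\ell(x_j)\Big)^2\le\lambda_{p+1}\,a^\top R'a\lesssim\lambda_{p+1}nb^2 .
$$
Both $g$ and $\Omega_i$ are determined by the points other than $x_i$. We apply the sub-Gaussian tail bound conditionally on those points and use $\alpha_L\le1$. On $\Omega_i$, outside an event of probability at most $n^{-2}$,
$$
|(g-\bar\eta)(x_i)|\lesssim b\Big(c+\sqrt{n\lambda_{p+1}/\alpha_L}\Big)\sqrt{\log n}\le b\,\varepsilon . \tag{10}
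$$

Now extend $a$ to $\mathbb R^n$ by setting $a_i=0$. Since $g$ agrees with $\eta^*$ at every $x_j$ with $j\ne i$, we have $\Phi\theta-Ka=(\eta^*-g)(x_i)\,e_i$. Multiplying by $e_i^\top K^{-1}$ gives
$$
(K^{-1}\Phi\theta)_i=(1-H_{ii})\big(\phi_i^\top w-(g-\bar\eta)(x_i)\big).
$$
By (5), (10) and $|1-H_{ii}|\le\|K^{-1}\|\le\frac32$,
$$
|(K^{-1}\Phi\theta)_i-\phi_i^\top w|\le b\,|H_{ii}|+\tfrac32|(g-\bar\eta)(x_i)|\lesssim b\,\varepsilon .
$$
Together with (6) and a union bound over $i$, this gives (1) with probability at least $1-\delta-ne^{-p}-2/n$. Theorem 2 follows. ∎

## 5 Discussion

Estimate (1) explains why SVP occurs in this model. The dual weight $y_iz_i$ of sample $i$ is approximately $(1-y_i\bar\eta(x_i))/\bar\alpha$, which is proportional to the amount by which the population ridge solution misses the margin at that sample. If shrinkage keeps $|\bar\eta|$ far enough below 1, every sample receives positive weight.

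The proof of Theorem 1 uses only two properties of $R$: it is determined by the sample locations, and its eigenvalues lie in $[\alpha_L,\alpha_U]$. The terms $\rho\sqrt n$ and $c^2\sqrt p$ come from the deterministic bounds (7) and (8). They are responsible for the restrictions $\beta>3$ and $r<2/3$ in the bi-level example of [KMDM23, Corollary 1]. Weakening those restrictions for a particular family, such as Fourier features, would require sharper estimates of these two explicit quantities.

## Appendix A Concentration bounds

Each of the first three bounds holds with probability at least $1-2e^{-t}$, for any $t>0$. We always take $t=\log(2n^2)$.

**Hoeffding's inequality** [BLM13, Theorem 2.8]. Let $\xi_j$ be independent and centered, each lying in an interval of length 2, and let $h$ be a fixed vector. Then $|h^\top\xi|\le\|h\|\sqrt{2t}$.

**Bernstein's inequality** [BLM13, Theorem 2.10]. Let $W_j$ be independent and centered, with $|W_j|\le L$ and $\sum_j\mathbb EW_j^2\le V$. Then $|\sum_jW_j|\le\sqrt{2Vt}+Lt$.

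The remaining two bounds concern SG features and are used only in Section 4.5.

**Sub-Gaussian sums** [Ver18, Theorem 2.6.3]. For a fixed square-summable sequence $(d_\ell)$, we have $|\sum_\ell d_\ell v_\ell(x)|\lesssim(t\sum_\ell d_\ell^2)^{1/2}$. The case of infinite sums follows from the finite case by taking limits.

**Norm of a sub-Gaussian vector** [Ver18, Theorem 3.1.1]. With probability at least $1-e^{-p}$, we have $\|\phi(x)\|^2\lesssim p$.
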